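\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QED}{\hfill QED}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Trading Transforms below the Determinant Bound\\
for Non-weighted Simple Games with Many Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the size of the trading transforms that certify that a
simple game is not weighted. Let $k^*(n)$ be the least $k$ such that every
$k$-trade robust simple game with $n$ players is weighted. Kawana and Matsui
(2021) proved that $k^*(n)$ is at most $\alpha_{n+1}$, the largest determinant
of a 0--1 matrix of order $n+1$. Han (2026) constructed games that come within
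a factor $\exp(n^{1/2+o(1)})$ of that bound. We prove that
\[
 k^*(n)\le \alpha_{n+1}\exp(-c\sqrt n/\ln n)
\]
for an absolute constant $c>0$ and all sufficiently large $n$. Monotonicity is
not assumed. The proof shortens any trading transform of nearly extremal size,
by means of an estimate for signed sums in finite abelian groups.

Together with Han's lower bound, this gives
$k^*(n)=\alpha_{n+1}\exp(-n^{1/2+o(1)})$ as $n\to\infty$. Thus the exponent
$1/2$ in our saving is best possible.
\end{abstract}

\section{Introduction}

Let $N=\{1,\ldots,n\}$ be a set of players. A {\em simple game}
$G=(N,\mathcal W)$ is specified by a family $\mathcal W\subseteq 2^N$ of
{\em winning} coalitions. The other coalitions are {\em losing} and form the
family $\mathcal L$. The game is {\em monotone} if supersets of winning
coalitions win; we do not require this. It is {\em weighted} if some
$w\in\Real^N$ and $q\in\Real$ satisfy
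\[
 \mathcal W=\Bigl\{S\subseteq N \Bigm| \sum_{i\in S}w_i\ge q\Bigr\}.
\]

Weightedness has a combinatorial characterization, found in threshold logic by
Elgot~\cite{Elgot} and Chow~\cite{Chow} and in game theory by Taylor and
Zwicker~\cite{TZ92}. A sequence $(X_1,\ldots,X_j;Y_1,\ldots,Y_j)$ of
coalitions, not necessarily distinct, is a {\em trading transform} of size
$j\ge1$ if every player belongs to equally many $X_i$ and $Y_i$. We call it a
{\em certificate} if all the $X_i$ win and all the $Y_i$ lose. A game with no
certificate of size at most $k$ is {\em $k$-trade robust}. The
characterization says that the weighted games are exactly those with no
certificate at all. We write $k^*(n)$ for the least positive integer $k$ such
that every $k$-trade robust game with $n$ players is weighted.

Taylor and Zwicker~\cite{TZ92} obtained $k^*(n)\le 2^{2^n}$, and Gvozdeva and
Slinko~\cite{GS} reduced the bound to $(n+1)n^{n/2}$. Kawana and
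Matsui~\cite[Theorems 2.2 and 2.3]{KM} applied Cramer's rule to a basic
solution of a Farkas system and proved
\begin{equation}\label{eq:KM}
 k^*(n)\le\alpha_{n+1}\le (n+2)^{(n+2)/2}\,2^{-(n+1)},
\end{equation}
where $\alpha_m$ is the largest determinant of a 0--1 matrix of order $m$. We
know of no later improvement of~(\ref{eq:KM}).

Lower bounds of order $\sqrt n$ and $n$ appear in~\cite{TZ95} and~\cite{GS},
respectively. A bound of the form $n^{(1/16-o(1))n}$ is due to He
(see~\cite[Section 1.1]{Han}). The work closest to ours is that of
Han~\cite[Corollary 1.2]{Han}. With $\Phi(x)=\frac x2\ln\frac x4$, it gives
\begin{equation}\label{eq:Han}
 \Phi(n)-\sqrt n\,e^{O(\sqrt{\ln n})}\le \ln k^*(n)\le\Phi(n)+O(\ln n),
\end{equation}
where the right-hand inequality comes from~(\ref{eq:KM}). This leaves open
whether the loss on the left is needed, and even whether
$k^*(n)=\alpha_{n+1}$ for infinitely many $n$.

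In Section~\ref{sec:trade}, we prove that
\[
 \ln k^*(n)\le \Phi(n)-c\,\frac{\sqrt n}{\ln n}
\]
for an absolute constant $c>0$ and all sufficiently large $n$. The proof
of~(\ref{eq:KM}) uses only the coalitions in one basic solution. Ours also uses
the fact that every other coalition either wins or loses. We encode coalitions
by $\pm1$ vectors. A smallest certificate of nearly extremal size gives rise to
a matrix that is close to a Hadamard matrix. We deduce that exponentially many
partial sums of the certificate are again $\pm1$ vectors. Almost any of them
yields a smaller certificate, whether the corresponding coalition wins or
loses.

In Section~\ref{sec:sums}, we prove the estimate that produces these partial
sums. It concerns signed sums of $d$ elements in an arbitrary abelian group of
order at most $\exp(c_0\sqrt d/\ln d)$, where $c_0$ is a small constant and $d$
is large. Proving existence through a local limit theorem is the method of
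Kuperberg, Lovett and Peled~\cite{KLP}. Their theorem has symmetry and
boundedness hypotheses that are not available here. We obtain the regularity
we need by freezing a few coordinates, chosen by an entropy criterion. The
scale $\sqrt d$ is the same as in Forster's lower bound on the sign-rank of
Hadamard matrices~\cite{Forster}, which motivated the estimate but is not used
in its proof.

In Section~\ref{sec:tight}, we compare the new bound with $\alpha_{n+1}$ itself
and with Han's lower bound. We conclude that
$\alpha_{n+1}/k^*(n)=\exp(n^{1/2+o(1)})$. We also find the exponent of the
second term in the number of players needed for a smallest certificate of
prescribed large size.

Below, $\|\cdot\|$ is the Euclidean norm or the associated operator norm,
$e_i$ is the $i$-th unit vector, and $[d]=\{1,\ldots,d\}$. For
$I\subseteq[d]$ we regard $\Real^I$ as a coordinate subspace of $\Real^d$. A
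{\em sign vector} is an element of $\{-1,1\}^d$. All implied constants are
absolute, and all $o(\cdot)$ terms are uniform in the game or group considered.

\section{Smallest Trading Transforms of Non-weighted Simple Games}
\label{sec:trade}

This section bounds the size of a smallest certificate of a non-weighted game
$G=(N,\mathcal W)$. We assume throughout that $n$ is sufficiently large, and
put
\[
 d=n+1,\qquad T=10^{-7}\frac{\sqrt d}{\ln d},\qquad t=\frac{T}{101}.
\]

First, we rewrite certificates as sums of sign vectors. For $S\subseteq N$, let
$\sigma(S)$ be the sign vector with entries $1$ on $S\cup\{d\}$ and $-1$
elsewhere. Define
\[
 P=\{\sigma(S)\mid S\in\mathcal W\}\cup\{-\sigma(S)\mid S\in\mathcal L\}.
\]
For every sign vector $x$, exactly one of $x$ and $-x$ lies in $P$. Consider
the system
\[
 \mbox{D:}\qquad \sum_{v\in P}z_v\,v=0,\qquad z\ge0,\quad z\ne0,\quad
 z\in\Int^P .
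\]
Its last equation says that winning and losing coalitions are used equally
often. Given this, the other equations say that each player occurs equally
often on the two sides. Hence certificates of size $j$ correspond to solutions
of D with $\sum_v z_v=2j$.

As $G$ is not weighted, D is feasible. Let $\ell$ be the minimum of
$\sum_v z_v$. Among the solutions attaining it, choose $z^*$ whose support
$P^*$ has the fewest elements. The exchange argument of Eisenbrand and
Shmonin~\cite{ES} shows that
\begin{equation}\label{eq:support}
 |P^*|<d^2.
\end{equation}
Indeed, otherwise let $A$ range over the subsets of $d^2$ fixed elements of
$P^*$. The pair $(\sum_{v\in A}v,|A|)$ takes at most
$(2d^2+1)^{d+1}<2^{d^2}$ values, so two subsets give the same pair. After
removing their intersection we have disjoint nonempty sets $A,A'$ with the same
sum and cardinality. Subtracting $\min_{v\in A}z^*_v$ from $z^*$ on $A$ and
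adding it on $A'$ gives a minimum solution with smaller support, a
contradiction.

Our aim is to show that $\ell<(d/4)^{d/2}e^{-t}$. Suppose, to the contrary,
that
\begin{equation}\label{eq:long}
 \ell\ge (d/4)^{d/2}e^{-t}.
\end{equation}

Next, we extract a matrix of large determinant from $z^*$. The non-negative
real solutions of $\sum_{v\in P^*}z_vv=0$ form a pointed rational cone. By
Carath\'eodory's theorem and~(\ref{eq:support}), $z^*$ is a sum of fewer than
$d^2$ vectors on its extreme rays. One of them has coordinate sum at least
$\ell/d^2$. Write it as $\gamma\lambda$, where $\gamma>0$ and the entries of
$\lambda$ are integers with greatest common divisor one. Then
$\gamma\lambda\le z^*$. The support of $\lambda$ is a minimal linearly
dependent set $\{v_0,\ldots,v_r\}$, so $r\le d$. Let
$\lambda_0,\ldots,\lambda_r$ be the corresponding entries, numbered so that
$\lambda_0$ is largest. Since $\lambda$ solves D, its coordinate sum is at
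least $\ell$. Therefore
\begin{equation}\label{eq:lambda}
 \lambda_0\ge\frac{\ell}{d+1},\qquad
 \gamma\lambda_0\ge\frac{\ell}{d^2(d+1)}.
\end{equation}

Extend $v_1,\ldots,v_r$ by sign vectors to a basis $v_1,\ldots,v_d$ of
$\Real^d$, and put $\lambda_i=0$ for $i>r$. Let $B$ be the matrix with columns
$v_1,\ldots,v_d$, and let $\Lambda$ be the lattice generated by
$v_0,\ldots,v_d$. The integer relations among these $d+1$ vectors are the
integer multiples of $\lambda$. Hence
\[
 \theta\Bigl(\sum_{i=0}^d m_iv_i\Bigr)=\frac{m_0}{\lambda_0}\bmod 1
 \qquad(m_i\in\Int)
\]
defines a homomorphism $\theta:\Lambda\to\Real/\Int$. Its kernel is $B\Int^d$
and its image has order $\lambda_0$.

Let $\Lambda_1\supseteq\Lambda$ be the lattice of integer vectors whose entries
all have the same parity. Its determinant is $2^{d-1}$. Since $\Real/\Int$ is
divisible, we may extend $\theta$ to a homomorphism on $\Lambda_1$. With
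$g=|\Lambda_1/\Lambda|$, Hadamard's inequality gives
\[
 2^{d-1}g\lambda_0=|\det B|\le d^{d/2}.
\]
By~(\ref{eq:long}), this implies $g\lambda_0\le2e^t\ell$. Using
(\ref{eq:long}), (\ref{eq:lambda}) and $2d^2(d+1)\le e^t$, we obtain
\begin{equation}\label{eq:three}
 g\le e^{2t},\qquad \gamma\ge e^{-2t},\qquad |\det B|\ge d^{d/2}e^{-2t}.
\end{equation}

The minimality of $\ell$ has the following consequence.

\begin{lemma}\label{lem:few}
Fewer than $2d^2$ sign vectors $x$ satisfy all of the following conditions:
\begin{description}
\item[(a)] $x\in\Lambda$;
\item[(b)] $\theta(x)$ has a representative in $[-\gamma,\gamma]$;
\item[(c)] $\|B^{-1}x\|_\infty<1$.
\end{description}
\end{lemma}

\noindent Proof.
By~(\ref{eq:support}), it suffices to show that $x$ or $-x$ lies in $P^*$.
Replacing $x$ by $-x$ if necessary, and adjusting the coefficients by an
integer multiple of $\lambda$, we can write $x=\sum_{i=0}^dm_iv_i$ with
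integers $m_i$ and $0\le m_0\le\gamma\lambda_0$. For $i\ge1$, the $i$-th entry
of $B^{-1}x$ is $m_i-m_0\lambda_i/\lambda_0$. Thus (c) gives
\[
 -1<m_i<\gamma\lambda_i+1 .
\]
As $m_i$ and $z^*$ are integral and $\gamma\lambda\le z^*$, we have $m_i=0$ for
$i>r$ and $0\le m_i\le z^*_{v_i}$ for $0\le i\le r$. In other words, if we view
$z^*$ as a multiset of $\ell$ vectors, then $x$ is the sum of a submultiset $A$.
Since $x\neq0$, we have $1\le|A|\le\ell-1$.

Suppose that $2\le|A|\le\ell-2$. If $x\in P$, replacing $A$ by $x$ gives a
solution of D with $\ell-|A|+1<\ell$ vectors. If $-x\in P$, then $A$ together
with $-x$ is a solution with $|A|+1<\ell$ vectors. Both are impossible. So
$|A|=1$ and $x\in P^*$, or $|A|=\ell-1$ and $-x\in P^*$.
\QED

\medskip

We will contradict Lemma~\ref{lem:few} by finding exponentially many such
vectors. We begin with the spectrum of $B$. Write
$BB^\top=d\sum_{k=1}^ds_ku_ku_k^\top$, with $u_1,\ldots,u_d$ orthonormal and
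$s_k>0$. Then
\begin{equation}\label{eq:inverse}
 \|B^{-1}y\|^2=\sum_k\frac{\ip{u_k}{y}^2}{d\,s_k}\qquad(y\in\Real^d).
\end{equation}
We have $\sum_ks_k=d$ and, by~(\ref{eq:three}), $\prod_ks_k\ge e^{-4t}$. Hence
$\sum_k(s_k-1-\ln s_k)\le4t$. The function $s-1-\ln s$ is non-negative. It is
at least $\frac13\ln(1/s)$ for $s\le1/4$ and at least $s/3$ for $s\ge4$. It
follows that
\begin{equation}\label{eq:spectrum}
 \sum_{k:\,s_k<1/4}\ln\frac1{s_k}\le12t,\qquad \sum_{k:\,s_k>4}s_k\le12t.
\end{equation}
Partition $[d]$ into
\[
 K_0=\{k\mid s_k<d^{-1/2}\},\quad
 K_1=\{k\mid d^{-1/2}\le s_k<\tfrac14\},\quad
 K_2=\{k\mid s_k\ge\tfrac14\}.
\]
For $h=0,1,2$, let $\Pi_h$ be the orthogonal projection onto the span of
$\{u_k\mid k\in K_h\}$. From (\ref{eq:inverse}) and~(\ref{eq:spectrum}),
\begin{equation}\label{eq:norms}
 |K_0|+|K_1|\le9t,\qquad \|B^{-1}(\Pi_1+\Pi_2)\|\le d^{-1/4},\qquad
 \|B^{-1}\Pi_2\|\le 2d^{-1/2}.
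\end{equation}

Next, we encode (a), (b) and the directions in $K_0$ by one equation in a small
group. Put $q_0=\lceil de^{2t}\rceil\le e^{3t}$, and put
$q_k=\lceil d^3/s_k\rceil\le s_k^{-8}$ for $k\in K_0$. By (\ref{eq:three})
and~(\ref{eq:spectrum}), the group
\[
 \Gamma=(\Lambda_1/\Lambda)\times(\Int/q_0\Int)\times
 \prod_{k\in K_0}(\Int/q_k\Int)
\]
has order at most $e^{2t+3t+96t}=e^T$. For $i\in[d]$, choose a real
representative $\theta_i$ of $\theta(2e_i)$, and define
\[
 a_i=\Bigl(2e_i+\Lambda,\ \lfloor q_0\theta_i\rfloor,\
 \bigl(\lfloor q_k\ip{u_k}{e_i}/d\rfloor\bigr)_{k\in K_0}\Bigr)\in\Gamma .
\]
Let $v$ be a column of $B$, and suppose that a sign vector $x$ satisfies
\begin{equation}\label{eq:group}
 \sum_{i=1}^d\frac{x_i-v_i}{2}\,a_i=0 .
\end{equation}
Put $\zeta=(x-v)/2\in\{-1,0,1\}^d$. The first component of~(\ref{eq:group})
says that $x-v\in\Lambda$, which gives (a). The second shows that
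$\sum_i\zeta_i\theta_i$ is within $d/q_0\le\gamma$ of an integer. As
$\theta(v)=0$, this gives (b). For $k\in K_0$, the corresponding component
shows that $\ip{u_k}{\zeta}/d$ is within $d/q_k\le s_k/d^2$ of an integer. That
integer is zero, because $|\ip{u_k}{\zeta}|\le\sqrt d$. Hence
$|\ip{u_k}{\zeta}|\le s_k/d$, and~(\ref{eq:inverse}) yields
\begin{equation}\label{eq:K0}
 \|B^{-1}\Pi_0(x-v)\|^2\le\sum_{k\in K_0}\frac{4s_k}{d^3}\le\frac4{d^2}.
\end{equation}

Solutions of~(\ref{eq:group}) are supplied by the next lemma. It does not
involve games, and we prove it in Section~\ref{sec:sums}.

\begin{lemma}\label{lem:sums}
Let $d$ be sufficiently large and $T=10^{-7}\sqrt d/\ln d$. Let
$a_1,\ldots,a_d$ be elements of an abelian group $\Gamma$ of order at most
$e^T$. There exist a set $I\subseteq[d]$ with $d-|I|\le d/200$ and a subspace
$V\subseteq\Real^I$ with $\dim V=O(T)$ that have the following property.

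Let $\Pi_V$ and $M$ be the orthogonal projections onto $V$ and
$V\oplus\Real^{[d]\setminus I}$, respectively. Let $v$ be any sign vector with
$\|\Pi_Vv\|^2\le\sqrt d$. Then $\|\Pi_Vv\|_\infty\le1/2$, and the random sign
vector $x$ with independent entries and mean $Mv$ satisfies~(\ref{eq:group})
with probability at least $e^{-T}/2$.
\end{lemma}

We apply the lemma to the elements $a_i$ defined above, and choose the column
$v$ by averaging. By~(\ref{eq:spectrum}), every $d\times d$ matrix $U$ with
$\|U\|\le1$ satisfies
\[
 \frac1d\sum_{j=1}^d\|Uv_j\|^2=\sum_ks_k\|Uu_k\|^2
 \le4\operatorname{rank}U+12t .
\]
We use this for $U=\Pi_V$ and $U=\Pi_1M$, both of rank $O(T)$. Moreover,
$\Pi_0$ commutes with $BB^\top$, so $B^{-1}\Pi_0B$ is an orthogonal projection
of rank $|K_0|$. Thus $\sum_{j=1}^d\|B^{-1}\Pi_0v_j\|^2=|K_0|$. Consequently,
some column $v$ of $B$ satisfies
\begin{equation}\label{eq:column}
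 \|\Pi_Vv\|^2+\|\Pi_1Mv\|^2+d\,\|B^{-1}\Pi_0v\|^2=O(T)=o(\sqrt d).
\end{equation}
Lemma~\ref{lem:sums} applies to this $v$, and
$\|Mv\|^2\le\sqrt d+d/200\le d/100$. Let $x$ be the random sign vector of that
lemma.

It remains to check (c). We decompose
\begin{align*}
 B^{-1}x={}&B^{-1}\Pi_0(x-v)+B^{-1}\Pi_0v+B^{-1}\Pi_1Mv\\
 &+B^{-1}\Pi_2Mv+B^{-1}(\Pi_1+\Pi_2)(x-Mv).
\end{align*}
When~(\ref{eq:group}) holds, the first term has norm $o(1)$ by~(\ref{eq:K0}).
The second and third terms have norm $o(1)$ by (\ref{eq:norms})
and~(\ref{eq:column}). The fourth has norm at most
$2d^{-1/2}\|Mv\|\le1/5$. Each entry of the fifth has the form
$\ip{y}{x-\Exp x}$ for a fixed $y$ with $\|y\|^2\le d^{-1/2}$. By Hoeffding's
inequality, it exceeds $1/2$ in absolute value with probability at most
$2e^{-\sqrt d/8}$.

Therefore $x$ satisfies (a), (b) and (c) with probability at least
\[
 \tfrac12e^{-T}-2de^{-\sqrt d/8}\ge\tfrac14e^{-T}.
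\]
On the other hand, $|\Exp x_i|\le1/2$ for $i\in I$, so $x$ takes each value
with probability at most $(3/4)^{|I|}$. Lemma~\ref{lem:few} then bounds the
same probability by $2d^2(3/4)^{d/2}<e^{-T}/4$. This contradiction
refutes~(\ref{eq:long}), and we arrive at the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$,
a simple game with $n$ players (monotone or not) is weighted if and only if it
is $k$-trade robust for
\[
 k=\left\lfloor\Bigl(\frac n4\Bigr)^{n/2}
 \exp\Bigl(-c\,\frac{\sqrt n}{\ln n}\Bigr)\right\rfloor .
\]
\end{theorem}

\noindent Proof.
A weighted game has no certificate, since the two sides of a trading transform
have the same total weight. We have shown that a non-weighted game has a
certificate of size $\ell/2<(d/4)^{d/2}e^{-t}$. As
$(d/4)^{d/2}=O(\sqrt n)\,(n/4)^{n/2}$, the theorem holds with $c=10^{-10}$.
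\QED

\section{Signed Sums in Finite Abelian Groups}\label{sec:sums}

This section is devoted to Lemma~\ref{lem:sums}. We first choose $I$ so that a
sparse random sum of the $a_i$ $(i\in I)$ is almost invariant under translation
by each of them. Passing from small entropy increments to almost invariance is
a familiar step in the study of random walks; see, e.g.,~\cite{BDKY}. We then
show that the characters which matter lie in a subspace whose vectors have no
large entries. Finally, we compare the Fourier sum with a Gaussian sum over a
lattice in that subspace.

\medskip
\noindent Proof of Lemma~\ref{lem:sums}.
Put
\[
 \beta=\frac{200T}{d},\qquad p=50\beta,\qquad R=\sqrt{500pd},\qquad
 \kappa=6\sqrt p\,R .
\]
The value of $T$ gives
\begin{equation}\label{eq:param}
 p\sqrt d=\frac{10^{-3}}{\ln d},\qquad \kappa\le\frac1{7\ln d},\qquad
 R^2=5\cdot10^6\,T .
\end{equation}

{\em Step 1: the set $I$.}
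Let $\varepsilon_1,\ldots,\varepsilon_d$ be independent, each taking the values
$1,-1,0$ with probabilities $p,p,1-2p$. For $J\subseteq[d]$, put
$S_J=\sum_{i\in J}\varepsilon_ia_i$. Its Shannon entropy, with natural
logarithms, satisfies $0\le H(S_J)\le T$. Choose $I$ to maximize
$\beta|I|-H(S_I)$. Comparison with $[d]$ gives $d-|I|\le T/\beta=d/200$.

Fix $i\in I$, and write $\mathrm{KL}$ for the relative entropy of the laws of
two random variables. Comparison with $I\setminus\{i\}$ gives
\begin{align*}
 \beta&\ge H(S_I)-H(S_{I\setminus\{i\}})=H(S_I)-H(S_I\mid\varepsilon_i)\\
 &=\sum_{b\in\{-1,0,1\}}\Pr[\varepsilon_i=b]\,
 \mathrm{KL}(S_{I\setminus\{i\}}+ba_i\,\|\,S_I)
 \ \ge\ p\,\mathrm{KL}(S_{I\setminus\{i\}}+a_i\,\|\,S_I).
\end{align*}
By Pinsker's inequality, the total variation distance between
$S_{I\setminus\{i\}}+a_i$ and $S_I$ is at most $\sqrt{\beta/(2p)}=1/10$. Take
an optimal coupling of these two variables, and sample their coefficient
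vectors conditionally on their values. We obtain random vectors
$Z,Z'\in\Int^I$ such that
\begin{equation}\label{eq:coupling}
 a_i=\sum_{k\in I}(Z_k-Z'_k)\,a_k
\end{equation}
with probability at least $9/10$. Here $Z$ has the law of
$(\varepsilon_k)_{k\in I}$, and $Z'$ has the law of the same vector with its
$i$-th entry set to zero.

For any fixed $\phi\in\Real^I$, both $\ip\phi Z$ and $\ip\phi{Z'}$ have mean
zero and variance at most $2p\|\phi\|^2$. Chebyshev's inequality, applied to
each of them, gives
\begin{equation}\label{eq:cheb}
 \Pr\bigl[\,|\ip\phi{Z-Z'}|>6\sqrt p\,\|\phi\|\,\bigr]\le\frac49 .
\end{equation}

{\em Step 2: the subspace $V$.}
The random vector in the lemma has $x_i=v_i$ for $i\notin I$. So we may replace
$\Gamma$ by the subgroup generated by $\{a_i\mid i\in I\}$. Write
$\iota=\sqrt{-1}$. Let $\mathcal M$ be the set of $\phi\in\Real^I$ for which
some character $\xi$ of $\Gamma$ satisfies $\xi(a_i)=e^{2\iota\phi_i}$ for all
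$i\in I$. It is a subgroup of $(\pi/|\Gamma|)\Int^I$. The set
$\mathcal M_0=\mathcal M\cap(-\pi/2,\pi/2]^I$ is in bijection with the
characters. Call a vector {\em short} if it lies in $\mathcal M_0$ and has norm
at most $R$. Let $V$ be the linear span of the short vectors. We claim that
\begin{equation}\label{eq:flat}
 \|\phi\|_\infty\le6\sqrt p\,\|\phi\|\qquad\mbox{for all }\phi\in V.
\end{equation}

Fix $i\in I$ and the corresponding pair $Z,Z'$. Whenever~(\ref{eq:coupling})
holds, we have
\begin{equation}\label{eq:congr}
 \phi_i\equiv\ip\phi{Z-Z'}\pmod\pi\qquad\mbox{for all }\phi\in\mathcal M.
\end{equation}
If $\phi\in\mathcal M_0$, then $\phi_i$ has the least absolute value in its
class modulo $\pi$. Since $9/10>4/9$, (\ref{eq:cheb}) and~(\ref{eq:congr})
imply $|\phi_i|\le6\sqrt p\,\|\phi\|$. This holds for each $i\in I$, so every
short vector satisfies $\|\phi\|_\infty\le\kappa$.

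For a short vector $\phi$, the inequality $\cosh y\le1+y^2$ $(|y|\le1)$ now
gives
\[
 \Exp\,e^{\pm\ip\phi Z/\kappa}
 =\prod_{k\in I}\bigl(1+2p(\cosh(\phi_k/\kappa)-1)\bigr)
 \le e^{2pR^2/\kappa^2}=e^{1/18}.
\]
By Markov's inequality and~(\ref{eq:param}),
\[
 \Pr\bigl[\,|\ip\phi Z|\ge1/2\,\bigr]\le2e^{1/18}e^{-1/(2\kappa)}\le d^{-3}.
\]
The same bound holds for $Z'$.

Choose a basis of $V$ consisting of short vectors. With probability at least
$9/10-2d^{-2}$, equation~(\ref{eq:coupling}) holds and
$|\ip\phi{Z-Z'}|<1$ for every $\phi$ in this basis. On that event the
congruence~(\ref{eq:congr}) is an equality for each basis vector. By linearity,
$\phi_i=\ip\phi{Z-Z'}$ then holds for all $\phi\in V$. The event has
probability greater than $4/9$, so~(\ref{eq:cheb}) proves~(\ref{eq:flat}).

Taking $\phi=\Pi_Ve_i$ in~(\ref{eq:flat}), we see that each diagonal entry of
$\Pi_V$ is at most $36p$. Thus $\dim V\le36pd=O(T)$.

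Now let $v$ be a sign vector with $\|\Pi_Vv\|^2\le\sqrt d$, and put
$\delta=\Pi_Vv$. By (\ref{eq:param}), (\ref{eq:flat}) and the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:delta}
 \|\delta\|_\infty\le6\sqrt p\,d^{1/4}\le\frac12,\qquad
 \sum_{i\in I}|\delta_i|\le d^{3/4}.
\end{equation}
In particular, the random vector $x$ is well defined, and $\Exp x_i=\delta_i$
for $i\in I$.

\smallskip
{\em Step 3: a Gaussian sum.}
The set $\mathcal K=\mathcal M\cap V$ is a lattice spanning $V$.
By~(\ref{eq:flat}), its elements of norm at most $R$ are exactly the short
vectors. Define
\[
 Q(\phi,\psi)=\sum_{i\in I}(1-\delta_i^2)\phi_i\psi_i,\qquad
 Q(\phi)=Q(\phi,\phi),\qquad
 \Theta=\sum_{\phi\in\mathcal K}e^{-Q(\phi)/2}\ge1 .
\]
Let $\nu$ be the probability measure on $\mathcal K$ with masses
$e^{-Q(\phi)/2}/\Theta$. We bound its moments by an argument of
Banaszczyk~\cite{Ban}. By Poisson summation, the periodic function
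$\psi\mapsto\sum_{\phi\in\mathcal K}e^{-Q(\phi-\psi)/2}$ on $V$ has
non-negative Fourier coefficients. It is therefore largest at $\psi=0$.
Expanding $Q(\phi-\psi)$, we get
\[
 \Exp_\nu\,e^{Q(\phi,\psi)}\le e^{Q(\psi)/2}\qquad(\psi\in V).
\]
By (\ref{eq:flat}) and~(\ref{eq:delta}), $\phi_i^2\le48p\,Q(\phi)$ on $V$. So
the functional $\phi\mapsto\phi_i$ on $V$ equals $Q(\cdot,\psi)$ for some
$\psi\in V$ with $Q(\psi)\le48p$. Hence
$\Exp_\nu e^{s\phi_i}\le e^{24ps^2}$ for all real $s$. Letting $s\to0$, and
then taking $s=\pm p^{-1/2}$, we obtain
\begin{equation}\label{eq:moments}
 \Exp_\nu\phi_i^2\le48p,\qquad \Exp_\nu|\phi_i|^3=O(p^{3/2}),\qquad
 \Exp_\nu\phi_i^4=O(p^2).
\end{equation}
As $\Exp_\nu\|\phi\|^2\le48pd<R^2/10$, Markov's inequality gives
\begin{equation}\label{eq:mass}
 \sum_{\phi\ \mathrm{short}}e^{-Q(\phi)/2}\ge\frac9{10}\,\Theta .
\end{equation}

{\em Step 4: Fourier inversion.}
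Let $\omega$ be the probability of~(\ref{eq:group}). Orthogonality of
characters gives $|\Gamma|\,\omega=\sum_{\phi\in\mathcal M_0}F(\phi)$, where
\[
 F(\phi)=\Exp\,e^{\iota\ip\phi{x-v}}
 =e^{-\iota\ip\phi v}\prod_{i\in I}(\cos\phi_i+\iota\delta_i\sin\phi_i).
\]
For $\phi\in\mathcal M_0$ we have $|\sin\phi_i|\ge2|\phi_i|/\pi$, and so
\[
 |F(\phi)|=\prod_{i\in I}\bigl(1-(1-\delta_i^2)\sin^2\phi_i\bigr)^{1/2}
 \le e^{-\|\phi\|^2/7}.
\]
The vectors of $\mathcal M_0$ that are not short therefore contribute at most
$e^{T-R^2/7}=o(1)$ in absolute value.

For the short vectors we use the following expansion as $y\to0$, which is
uniform for real $b$ with $|b|\le1/2$:
\begin{align*}
 \ln(\cos y+\iota b\sin y)={}&\iota by-\frac{1-b^2}{2}\,y^2
 +\iota\,\frac{b(1-b^2)}{3}\,y^3\\
 &-\frac{(1-b^2)(1-3b^2)}{12}\,y^4+O(|y|^5).
\end{align*}
The coefficient of $y^4$ is at most $-1/64$. Hence the terms after the
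quadratic one have a sum with non-positive real part when $|y|\le\kappa$ and
$d$ is large. A short vector $\phi$ lies in $V$, so
$\ip\phi\delta=\ip\phi v$ and the linear terms in $F(\phi)$ cancel. Thus
$F(\phi)=e^{-Q(\phi)/2+\eta(\phi)}$, where
\[
 \operatorname{Re}\eta(\phi)\le0,\qquad
 |\eta(\phi)|=O\Bigl(\sum_{i\in I}
 \bigl(|\delta_i||\phi_i|^3+\phi_i^4\bigr)\Bigr).
\]
Since $|e^\eta-1|\le|\eta|$ when $\operatorname{Re}\eta\le0$, the estimates
(\ref{eq:param}), (\ref{eq:delta}) and~(\ref{eq:moments}) give
\[
 \sum_{\phi\ \mathrm{short}}\bigl|F(\phi)-e^{-Q(\phi)/2}\bigr|
 \le\Theta\cdot O\bigl(d^{3/4}p^{3/2}+dp^2\bigr)=o(\Theta).
\]
With~(\ref{eq:mass}) and $\Theta\ge1$, we conclude that
\[
 |\Gamma|\,\omega\ge\Bigl(\frac9{10}-o(1)\Bigr)\Theta-o(1)\ge\frac12 .
\]
As $|\Gamma|\le e^T$, the lemma follows.
\QED

\section{The Determinant Bound and Tightness}\label{sec:tight}

Theorem~\ref{thm:main} is stated in terms of $(n/4)^{n/2}=e^{\Phi(n)}$. To
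compare it with $\alpha_{n+1}$, we need Hadamard matrices of order close to
$n$. We use Craigen's theorem~\cite{Craigen} in the following form. There is an
absolute constant $C_0\ge0$ such that a Hadamard matrix of order $2^sm$ exists
for all positive integers $s,m$ with $s\ge\frac23\log_2m+C_0$. (Much smaller
gaps between Hadamard orders are now known; see~\cite[Section 3.1]{Han}.)

\begin{lemma}\label{lem:alpha}
We have $\ln\alpha_{n+1}=\Phi(n)+O(n^{2/5}\ln n)$ as $n\to\infty$.
\end{lemma}

\noindent Proof.
The upper estimate follows from~(\ref{eq:KM}). For the lower one, take
$s=\lceil\frac25\log_2n+C_0\rceil$ and $m=\lfloor n/2^s\rfloor\le n^{3/5}$.
Then there is a Hadamard matrix of order $h=2^sm$, and $0\le n-h=O(n^{2/5})$.
Normalize its first row and column to consist of ones, and subtract the first
row from the others. Deleting the first row and column and dividing by $-2$
leaves a 0--1 matrix of order $h-1$ with absolute determinant
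$h^{h/2}2^{1-h}$. Since $\alpha_m$ is non-decreasing in $m$, we get
$\ln\alpha_{n+1}\ge\Phi(h)=\Phi(n)-O(n^{2/5}\ln n)$.
\QED

\medskip

For tightness we quote Han~\cite[Theorem 1.1]{Han}. There is an absolute
constant $C$ such that, for all sufficiently large $n$, every integer $j$ with
\[
 2\le j\le\exp\bigl(\Phi(n)-\sqrt n\,e^{C\sqrt{\ln n}}\bigr)
\]
is the size of a smallest certificate of some complete game with $n$ players.
Here a {\em complete} game is a monotone game whose players can be ranked so
that a winning coalition still wins when a member is replaced by an outsider of
at least the same rank.

\begin{theorem}\label{thm:tight}
There are absolute constants $c',C'>0$ such that, for all sufficiently large
$n$,
\[
 \alpha_{n+1}\exp\bigl(-\sqrt n\,e^{C'\sqrt{\ln n}}\bigr)\le k^*(n)\le
 \alpha_{n+1}\exp\Bigl(-c'\frac{\sqrt n}{\ln n}\Bigr).
\]
In particular, $k^*(n)=\alpha_{n+1}\exp(-n^{1/2+o(1)})$. The same statements
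hold if $k^*(n)$ is defined using only monotone games, or only complete games.
\end{theorem}

\noindent Proof.
The upper bound follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:alpha},
because $n^{2/5}\ln n=o(\sqrt n/\ln n)$. The lower bound is Han's theorem
combined with~(\ref{eq:KM}), because a game whose smallest certificate has size
$j$ shows that $k^*(n)\ge j$. The upper bound covers all games and Han's games
are complete, which gives the last assertion.
\QED

\medskip

Lastly, we turn to the inverse problem of~\cite{Han}. Let $\rho(j)$ be the least
number of players in a monotone game whose smallest certificate has size
exactly $j$. Define $X=X(j)\ge4$ by $\Phi(X)=\ln j$.
Han~\cite[Corollary 1.2]{Han} proved that, for large $j$,
\begin{equation}\label{eq:rho}
 X-O(1)\le\rho(j)\le X+\sqrt X\,e^{C\sqrt{\ln X}}.
\end{equation}

\begin{corollary}
For all sufficiently large $j$, we have $\rho(j)\ge X+c\sqrt X/(\ln X)^2$, with
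$c$ as in Theorem~\ref{thm:main}. Consequently, $\rho(j)=X+X^{1/2+o(1)}$ as
$j\to\infty$.
\end{corollary}

\noindent Proof.
Put $n=\rho(j)$, which tends to infinity with $j$. Theorem~\ref{thm:main} gives
$\Phi(X)=\ln j\le\Phi(n)-c\sqrt n/\ln n$. Hence $n>X$. Since $\Phi'\le\ln n$ on
$[X,n]$, we obtain
\[
 n-X\ge c\,\frac{\sqrt n}{(\ln n)^2}\ge c\,\frac{\sqrt X}{(\ln X)^2}.
\]
The second assertion follows from this and~(\ref{eq:rho}).
\QED

\section{Conclusion}

We proved that, for all sufficiently large $n$, every non-weighted simple game
with $n$ players has a certificate of size at most
$\alpha_{n+1}\exp(-c'\sqrt n/\ln n)$. This improves the bound $\alpha_{n+1}$ of
Kawana and Matsui by a superpolynomial factor. Han's construction shows that
the exponent $1/2$ cannot be increased, even for complete games. The two
results together give
\[
 c\,\frac{\sqrt n}{\ln n}\ \le\ \frac n2\ln\frac n4-\ln k^*(n)\ \le\
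 \sqrt n\,e^{O(\sqrt{\ln n})}
\]
for large $n$. The exact order of the middle quantity remains open.

Our result is asymptotic. We have not optimized the constants, and the proof
gives no improvement for small numbers of players. It also does not treat the
potent certificates of~\cite{GS,KM}, which must contain the grand coalition and
the empty coalition, because the shortening in Lemma~\ref{lem:few} may discard
these two coalitions.

\end{document}
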